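\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\T}{{\mathrm{T}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\dist}{dist}

\title{A Sharp Recovery Threshold and Factor Inflation for the\\ Indian Buffet Process under a Subgroup Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Indian buffet process (IBP) and its phylogenetic version (pIBP) are priors on binary factor matrices. Chen, Gao and Zhao proved that both posteriors contract when the number of measurements $p$ is much larger than $nK^2$, where $n$ is the number of individuals and $K$ is the number of factors. We determine how far this condition can be relaxed when, as in their first simulation, the individuals form $N$ subgroups with identical factors. For a typical design with $N\ge K^{11}$ and $\log N=o(K\wedge\log n)$, the IBP posterior has a sharp threshold at $p^*=2nK/(N\log_2 n)$. Above $p^*$ it recovers the feature similarity matrix exactly. Below $p^*$ its error is as large in order as that of a guess which ignores the data. With the tree of subgroups, pIBP needs only $O(NK^3\log n)$ measurements, which can be exponentially fewer. IBP fails by creating spurious factors, and we find the worst case of this inflation up to a logarithm. With $O(\log n)$ true factors, the posterior can have order $n/\log n$ linearly independent factors.
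\smallskip

\textbf{Bayesian Nonparametrics, Indian Buffet Process, Posterior Lower Bound, Number of Factors.}
\end{abstract}

\section{Introduction}

Latent feature models describe each of $n$ individuals by the presence or absence of unobserved factors. The Indian buffet process (IBP) \cite{GG} is the standard prior when the number of factors is unknown. The phylogenetic Indian buffet process (pIBP) \cite{MGJ} also lets the user supply a tree of relationships among the individuals.

Chen, Gao and Zhao \cite{CGZ} began the frequentist study of these priors. For a true binary matrix $Z_0$ with $K$ factors and $p\gg nK^2$ measurements, they proved that the posterior contracts around $Z_0Z_0^\T$ at the squared Frobenius rate $K^4n^3/p$. They gave a smaller upper bound for pIBP with a well-specified tree. All of their theorems, and the later ones in \cite{Li}, require $p\gg n$. In the simulations of \cite{CGZ}, however, the tree matters when $p$ is much smaller than $n$. In that range IBP also reports about twenty factors where there are nine, even after factors with fewer than five members are discarded. This raises three questions. How many measurements does IBP need? How much can a tree save? How many spurious factors can the posterior create?

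We study a random version of the first simulation design of \cite{CGZ}. The individuals form $N$ equal subgroups, and each factor is a union of half of the subgroups. In the range stated in the abstract, IBP has a sharp threshold at
\begin{equation}\label{eq:pstar}
p^*=\frac{2nK}{N\log_2 n}.
\end{equation}
Above it, the rate of \cite{CGZ} can be replaced by zero. Below it, down to $p=N^3\log^2n$, the squared error is at least of order $n^2K$ and the posterior has at least about $N$ factors (Theorem \ref{thm:threshold}). With the tree of subgroups, pIBP recovers $Z_0Z_0^\T$ exactly throughout this lower range (Theorem \ref{thm:tree}). For slowly growing $N$ and $K$, the comparison is between $n/(\log n)^{1+o(1)}$ and $(\log n)^{1+o(1)}$ measurements.

The same design answers the third question over a much wider range of parameters. When $\log n\lesssim K\lesssim p\lesssim n/\log n$, the posterior can have order $nK/(p\log n)$ linearly independent factors, and for no $Z_0$ does it have more than order $nK/p$ (Theorem \ref{thm:inflation}).

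The threshold comes from comparing two costs. IBP does not notice that rows are repeated, so it gives $Z_0$ mass about $2^{-nK}$. A matrix of subgroup indicators has far larger prior mass and also fits the data, but each of its $N$ dimensions costs a factor of about $n^{-p/2}$ in likelihood. The two costs balance at (\ref{eq:pstar}). The main work is to control all other binary matrices, with any number of columns.

Section \ref{sec:setting} describes the model and the design, and Section \ref{sec:prior} the priors. Section \ref{sec:main} states the results. Section \ref{sec:disc} discusses related work and limitations. All proofs are in the appendices.

\section{Problem Setting}\label{sec:setting}

\subsection{Notation}

We write $\|\cdot\|_F$, $\|\cdot\|$ and $\|\cdot\|_\infty$ for the Frobenius, spectral (or Euclidean) and entrywise maximum norms. The column space of $Y$ is $\col(Y)$. For a subspace $V$ with orthogonal projector $H_V$, put $\dist(Y,V)=\|(I-H_V)Y\|_F$. The coordinate vectors are $e_i$, and $|z|$ is the number of ones in a binary vector $z$. Parameters may depend on $n$, and limits are taken as $n\to\infty$. Positive constants $c,C$ may change between lines and depend only on the tree parameter $\eta$ below. A constant $C_L$ may also depend on $L$.

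\subsection{Binary Factor Model}

The data are $X=ZA+E\in\mathbb{R}^{n\times p}$, where $Z$ is binary and all entries of $A$ and $E$ are independent $N(0,1)$. Under the law $\PP_Z$, the columns of $X$ are therefore independent $N(0,\Sigma)$ with $\Sigma=ZZ^\T+I$. The target is the feature similarity matrix $ZZ^\T$. The truth is $Z_0\in\{0,1\}^{n\times K}$ with $K\ge1$, and $\Sigma_0=Z_0Z_0^\T+I$. We say that the posterior \emph{concentrates on} $U$ if $\EE_{Z_0}\Pi(U\mid X)\to1$.

Let $\hat K_s(Z)$ be the rank of the matrix formed by the columns of $Z$ with at least $s$ ones. This count ignores small factors and redundant factors. In particular, $\hat K_5$ is at most the truncated count reported in \cite{CGZ}.

\subsection{Subgroup Design}

Let $n=Nm$, where $N$ is a multiple of $4$. Divide the individuals into consecutive subgroups $G_1,\dots,G_N$ of size $m$. Given $W\in\{0,1\}^{N\times K}$ with rows $w_1,\dots,w_N$, the matrix $Z_0$ gives the row $w_g$ to every member of $G_g$.

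We draw the columns of $W$ independently and uniformly from the vectors with $N/4$ ones among the first $N/2$ coordinates and $N/4$ ones among the last $N/2$. A statement holds \emph{for typical $W$} if it holds uniformly over a set of matrices $W$ whose probability tends to one. The law of $W$ has density at most $(N/2+1)^{2K}\le N^{2K}$ with respect to the uniform law on $\{0,1\}^{N\times K}$.

Throughout, put $\ell=mK\log2$ and $x=p/p^*$. Then
\begin{equation}\label{eq:units}
2^{-nK}=e^{-N\ell},\qquad n^{-p/2}=e^{-x\ell}.
\end{equation}

\section{Tree Structured Priors}\label{sec:prior}

\subsection{IBP and pIBP}

We use the priors of \cite{CGZ}. The individuals are the leaves of a rooted tree, all at depth one. Given $q\in(0,1)$, place mutations on the tree by a Poisson process of rate $-\log(1-q)$. A leaf gets the value $1$ if there is a mutation above it. Call the resulting law on $\{0,1\}^n$ $\mu_q$. Draw $\alpha\sim\mathrm{Gamma}(1,1)$, and draw one column from $\mu_q$ for each point $q$ of a Poisson process with intensity $\alpha\,dq/q$ on $(0,1)$. These points are the usual stick-breaking weights.

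For $z\ne0$ let $\lambda(z)=\int_0^1\mu_q(z)\,dq/q$, and let $\Lambda=\sum_{z\ne0}\lambda(z)$. The tree has total length at most $n$, so $\Lambda\le1+\log n$. If the nonzero columns are listed in random order, a matrix with columns $z_1,\dots,z_k$ has mass
\begin{equation}\label{eq:pmf}
\Pi(Z)=(1+\Lambda)^{-k-1}\prod_{l=1}^k\lambda(z_l);
\end{equation}
see also \cite[Section 2.3]{Li}. Thus $k$ is geometric with mean $\Lambda$, and given $k$ the columns are independent with law $\lambda/\Lambda$.

\subsection{Two Trees}

Fix $\eta\in[0,1)$. The \emph{two-group prior} uses the tree of \cite{CGZ}. Two nodes at depth $\eta$ are the parents of $S_1=\{1,\dots,n/2\}$ and $S_2=\{n/2+1,\dots,n\}$. The case $\eta=0$ is IBP, so every result for the two-group prior applies to IBP. The \emph{subgroup prior} has $N$ nodes at depth $\eta>0$, which are the parents of $G_1,\dots,G_N$.

\section{Recovery Thresholds of IBP and pIBP}\label{sec:main}

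\subsection{A General Inequality and a Test}

Let $D(X)=\sum_Z\Pi(Z)\,(d\PP_Z/d\PP_{Z_0})(X)$. For any set $U$, event $\cE$ and number $d>0$, Bayes' formula and Fubini's theorem give
\begin{equation}\label{eq:general}
\EE_{Z_0}\Pi(U\mid X)\le\PP_{Z_0}(\cE^c)+\PP_{Z_0}(D<d)+\frac1d\sum_{Z\in U}\Pi(Z)\PP_Z(\cE).
\end{equation}
This is the argument of Schwartz \cite{Sch}. Theorem 4.1 of \cite{CGZ} uses it with $d=\Pi(ZZ^\T=Z_0Z_0^\T)$, which is always a lower bound for $D$. We need a test that also works for $p\ll n$. Put $\rho=1+n/p$.

\begin{lemma}\label{lem:test}
Let $Z_0\in\{0,1\}^{n\times K}$ be arbitrary and $p\ge C(K+\log n)$. There is an event $\cE$ with $\PP_{Z_0}(\cE)\to1$, uniformly in $Z_0$, such that for every binary $Z$:
\begin{enumerate}[(i)]
\item $\PP_Z(\cE)\le e^{-4nK}$ if $\tr(Z_0^\T\Sigma^{-1}Z_0)>169\rho K$;
\item $\PP_Z(\cE)\le e^{-p\rank(Z)/16}$ if $\rank(Z)\ge101K\log n$;
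\item $\PP_Z(\cE)\le(4e\rho/\tau)^{p(M-K)/2}$ if $ZZ^\T$ has at least $M>K$ eigenvalues above $\tau>0$.
\end{enumerate}
If $p\ge CK^2\log n$, the event can be chosen so that also
\begin{enumerate}[(i)]\setcounter{enumi}{3}
\item $\PP_Z(\cE)\le2e^{-cp/K^2}$ if $ZZ^\T\ne Z_0Z_0^\T$.
\end{enumerate}
\end{lemma}

\subsection{Prior Mass}

We first bound $D$ from below. The third bound comes from subgroup indicators.

\begin{lemma}\label{lem:denom}
\begin{enumerate}[(i)]
\item Under the two-group prior, $D\ge2^{-nK}n^{-CK}$ for every $Z_0\in\{0,1\}^{n\times K}$.
\item Under the subgroup prior, $D\ge n^{-CNK}$ for every subgroup design.
\item Under the two-group prior and a subgroup design, suppose $K<N$, $p\to\infty$ and $x\le1$. With $\PP_{Z_0}$-probability tending to one,
\[
-\log D\le N\ell\left(x+C\frac{\log N}{K}+C\sqrt{\frac{x\log N}{\log n}}\right).
\]
\end{enumerate}
\end{lemma}

Next we bound from above the mass of all matrices that can fit $Z_0$ with few columns. Let $\cA(M,\Delta,b)$ be the set of $Z$ such that $\dist^2(Z_0,V)\le\Delta$ for some subspace $V$ spanned by at most $M$ columns of $Z$ together with $b$ coordinate vectors.

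\begin{thm}\label{thm:mass}
Let $\Pi$ be the two-group prior, let $N\to\infty$, and let $\Delta\ge1$ be a given sequence. The following bounds hold for typical $W$.
\begin{enumerate}[(i)]
\item For all $M\ge1$ and $0\le b\le n$,
\[
\Pi\big(\cA(M,\Delta,b)\big)\le\binom nb\,2^{-(n-mM-b)K}\,N^{C(mM+mK+b)}\,e^{4\sqrt{nK\Delta}}.
\]
\item Suppose $K^{11}\le N\le e^K$, and fix $L\ge1$. For all $K\le M\le LK$,
\[
\Pi\big(\cA(M,\Delta,0)\big)\le2^{-nK}\exp\big(C_L\,m\,\mathbb{I}\{M>K\}+C_LNK^3\Delta\log n\big).
\]
\end{enumerate}
\end{thm}

Roughly, part (i) says that each column can raise the prior mass above $2^{-nK}$ by a factor of at most $e^\ell$. Part (ii) says that the first $LK$ columns together gain much less than one such factor.

\subsection{The Sharp Threshold}

\begin{thm}\label{thm:threshold}
Let $\Pi$ be IBP or any two-group prior. Assume
\begin{equation}\label{eq:regime}
K=o(N),\qquad\log N=o(K\wedge\log n),
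\end{equation}
and fix $\epsilon\in(0,1)$. The following statements hold for typical $W$.
\begin{enumerate}[(a)]
\item If $p\ge(1+\epsilon)p^*$ and $N\ge K^{11}$, the posterior concentrates on $\{ZZ^\T=Z_0Z_0^\T\}$.
\item If $N^3\log^2n\le p\le(1-\epsilon)p^*$ and $s=o(p/K)$, the posterior concentrates on
\[
\left\{\|ZZ^\T-Z_0Z_0^\T\|_F^2\ge(1-\epsilon)\frac{n^2K}{16},\quad\hat K_s(Z)\ge(1-\epsilon)N\right\}.
\]
\end{enumerate}
\end{thm}

On this design the requirement $p\gg nK^2$ of \cite{CGZ} can thus be lowered by a factor of order $NK\log n$, and no further. The matrix with all entries $K/4$, which uses no data, has average squared error $O(n^2K)$. So below the threshold the posterior does not improve on it in order. Since $p^*$ increases with $m$, adding individuals to the existing subgroups can turn exact recovery into failure.

\begin{thm}\label{thm:tree}
Let $\Pi$ be the subgroup prior. If $p\ge CNK^3\log n$, then for every $W$ the posterior concentrates on $\{ZZ^\T=Z_0Z_0^\T\}$.
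\end{thm}

For example, take $K\asymp\log\log n$ and $N=4K^{11}$. Then pIBP with the right tree succeeds with $(\log n)^{1+o(1)}$ measurements, while the IBP threshold is $n/(\log n)^{1+o(1)}$. The failure is caused by the prior. Indeed, the proof of Lemma \ref{lem:test}(iv) shows that rounding sample variances recovers $Z_0Z_0^\T$, without any tree, once $p\ge CK^2\log n$.

\subsection{The Number of Factors}

The next theorem does not need (\ref{eq:regime}). Its example allows $N$ to be nearly as large as $n$.

\begin{thm}\label{thm:inflation}
Let $\Pi$ be IBP or any two-group prior. There are constants $c_1,c_2,C_1>0$ such that the following holds when $n$ runs through powers of two, $K\ge C_1\log n$ and $C_1K\le p\le c_1n/\log n$.
\begin{enumerate}[(a)]
\item For every $Z_0\in\{0,1\}^{n\times K}$, the posterior concentrates on $\{\rank(Z)\le202\,nK/p\}$.
\item For some $Z_0\in\{0,1\}^{n\times K}$, and with $s=c_1p/K$, the posterior concentrates on
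\[
\left\{\hat K_s(Z)\ge c_2\frac{nK}{p\log n}\right\}.
\]
\end{enumerate}
\end{thm}

Take $K$ and $p$ to be suitable multiples of $\log n$. The likelihood is correct, the truth has positive prior mass, and $K$ has the order of the prior mean number of factors. Yet the posterior has at least $cn/\log n$ linearly independent factors, each with at least five members.

For strong factors, the subgroup design is the worst case even in the leading constant.

\begin{corollary}\label{cor:constant}
In the setting of Theorem \ref{thm:threshold}, let $p=\lfloor(1-\epsilon)p^*\rfloor$ and $K^\dagger=2nK/(p\log_2n)$. Fix $\gamma\in(0,1/4)$, and let $M(Z)$ count the eigenvalues of $ZZ^\T$ above $n^{1-2\gamma}$. For every $Z_0\in\{0,1\}^{n\times K}$, the posterior concentrates on $\{M(Z)\le K^\dagger/(1-4\gamma)\}$. For the subgroup design with typical $W$, it concentrates on $\{M(Z)\ge(1-2\epsilon)K^\dagger\}$.
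\end{corollary}

\section{Discussion}\label{sec:disc}

\subsection{Related Work}

The closest results are the upper bounds of \cite{CGZ} and of Li, Zhou, Tsui, Wei and Ji \cite{Li}, who treat sparse factors in spectral norm. Neither paper gives a posterior lower bound or covers $p<n$. Gu, Huang and Xu \cite{GHX} prove exact recovery of binary factors by a spectral method. Doshi-Velez and Ghahramani \cite{DG} point out that IBP is poorly suited to correlated factors, and their DP-IBP model generates subgroups like ours. Suzuki et al.\ \cite{Suz} show that dependent factors can admit several factorizations with the same column space. In our example the posterior moves to a much larger column space.

For Dirichlet and Pitman--Yor mixtures, Miller and Harrison \cite{MH} prove inconsistency for the number of clusters, and \cite{CGZ} compares the excess factors of IBP with that result. Ascolani \cite{Asc} shows that under a finite true mixture the Dirichlet process posterior has logarithmically many clusters, with the extra ones holding a vanishing fraction of the data. Cai, Campbell and Broderick \cite{CCB} prove that the number of components diverges under a misspecified likelihood. The inflation in Theorem \ref{thm:inflation} can be nearly linear in $n$, and it survives the removal of small factors.

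Proving posterior lower bounds from sets of small prior mass is a standard method; see Castillo \cite{Cas}. Lemma \ref{lem:cube} is a quantitative form of Odlyzko's bound \cite{Odl} on the number of cube vertices in a subspace. We combine it with Shtarkov's sum of maximized likelihoods \cite{Sht}. Lemma \ref{lem:local} uses a likelihood-ratio argument in the style of \cite{WS} and an elementary, dimension-dependent version of the theorem of Friedgut, Kalai and Naor \cite{FKN}.

\subsection{Limitations}

The variances are known, as in the main theorems of \cite{CGZ}. Our results are asymptotic and make no numerical prediction for their simulation with $N=8$. The condition $N\ge K^{11}$ enters only through Lemma \ref{lem:local}, and we have not optimized it. We do not claim that Theorem \ref{thm:tree} is sharp. The two parts of Theorem \ref{thm:inflation} differ by a factor of order $\log n$.

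\appendix

\section{Proofs}

\subsection{Preparatory Lemmas}

The following two lemmas are proved in Appendix \ref{app:tech}.

\begin{lemma}\label{lem:cube}
Let $w$ be uniform on $\{0,1\}^N$, and let $V\subset\mathbb{R}^N$ be a subspace of dimension at most $j$. For all $t>0$,
\[
\EE\exp\big(-t\dist^2(w,V)\big)\le2^{j-N}e^{4N/t}.
\]
\end{lemma}

Put $\delta=1/(5K)$. For $B\in\mathbb{R}^{M\times K}$ and a row $y\in\{0,1\}^M$, define the \emph{rounding map} $f(y)\in\{0,1,*\}^K$ as follows. Its entry $f_k(y)$ is $0$ or $1$ if $(yB)_k$ is within $\delta$ of that number, and is $*$ otherwise. Each $f_k$ is determined by the signs of $4\cdot2^M$ affine functions of the $k$th column of $B$. Since $h$ affine functions on $\mathbb{R}^M$ have at most $(Ch)^M$ sign patterns, there are at most $e^{CKM^2}$ rounding maps.

\begin{lemma}\label{lem:local}
Suppose $N\to\infty$ and $K^{11}\le N\le e^K$, and fix $L\ge1$. For typical $W$, the following holds for all $K\le M\le LK$, all rounding maps $f$ and all product laws of $y$. With $\nu(w)=\PP(f(y)=w)$,
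\[
\prod_{g\le N/2}2^K\nu(w_g)\le\exp\big(C_L\,\mathbb{I}\{M>K\}\big).
\]
The same bound holds for the product over $g>N/2$.
\end{lemma}

We also use two published results. First, let $\Xi$ be an $a\times b$ standard Gaussian matrix with $a\ge b$. Then $\EE\|\Xi\|\le\sqrt a+\sqrt b$, and all its singular values lie within $\sqrt b+t$ of $\sqrt a$ with probability at least $1-2e^{-t^2/2}$. A $1$-Lipschitz function of $\Xi$ exceeds its mean by $t$ with probability at most $e^{-t^2/2}$ \cite[Section 5.3.1]{Ver}. Second, if $Z$ has singular values $\sigma_1\ge\sigma_2\ge\cdots$ and $M\le\rank(Z)$, then some $M$ columns of $Z$ span a space $V$ with
\begin{equation}\label{eq:subset}
\dist^2(Z,V)\le(M+1)\sum_{i>M}\sigma_i^2;
\end{equation}
see \cite[Theorem 1.3]{DRVW}.

\subsection{Proofs of Lemmas \ref{lem:test} and \ref{lem:denom}}

\begin{proof}[Proof of Lemma \ref{lem:test}]
Let $\cE$ be the set of $X$ that can be written as $Z_0A+E$, where all $K$ singular values of $A$ are at least $\sqrt p/2$, $\|E\|\le2\sqrt{n+p}$, and every row of $E$ has squared norm at most $1.1p$. The Gaussian bounds above and a chi-square tail bound give $\PP_{Z_0}(\cE)\to1$.

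(i) Under $\PP_Z$, the matrix $\Xi=\Sigma^{-1/2}X$ is standard Gaussian. Let $F(\Xi)$ be the maximum of $\|\Xi O\|_F$ over $p\times K$ matrices $O$ with orthonormal columns. It is $1$-Lipschitz, with mean at most $\sqrt K\,\EE\|\Xi\|\le\sqrt{2K(n+p)}$. On $\cE$, the pseudoinverse $A^+$ satisfies $\|A^+\|\le2/\sqrt p$ and $Z_0=XA^+-EA^+$. Hence
\[
\|\Sigma^{-1/2}Z_0\|_F\le2F(\Xi)/\sqrt p+4\sqrt{\rho K}.
\]
If the left side exceeds $13\sqrt{\rho K}$, then $F(\Xi)>4.5\sqrt{K(n+p)}$. This has probability at most $e^{-4nK}$.

(ii) Let $k=\rank(Z_0)$ and $k+d=\rank[Z_0,Z]$. Then $d\ge\frac{100}{101}\rank(Z)\ge100K\log n$. Choose $k$ columns of $Z_0$, $d$ columns of $Z$ and a set $\cI$ of $k+d$ rows that form a nonsingular matrix $[Y_0,Y]$. Let the $d$ columns of $O$ be an orthonormal basis of $\col(Y_0)^\perp$. Integrality and Hadamard's inequality give
\[
1\le\det[Y_0,Y]^2=\det(Y_0^\T Y_0)\det(O^\T Y)^2\le n^K\det(O^\T Y)^2.
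\]
Thus $\det(O^\T YY^\T O)^{1/d}\ge0.99$. Under $\PP_Z$, the columns of $O^\T X_\cI$ have covariance $S\succeq I+O^\T YY^\T O$. Minkowski's determinant inequality gives $\det(I+S/2)^{1/d}\ge1.995$. On $\cE$ we have $O^\T X_\cI=O^\T E_\cI$, so $\|O^\T X_\cI\|_F^2\le1.1p(k+d)\le1.12pd$. Therefore
\[
\PP_Z(\cE)\le e^{0.28pd}\,\EE_Ze^{-\|O^\T X_\cI\|_F^2/4}=e^{0.28pd}\det(I+S/2)^{-p/2}\le e^{-0.065pd}\le e^{-p\rank(Z)/16}.
\]

(iii) The span of the eigenvectors with eigenvalue above $\tau$ contains $M-K$ orthonormal vectors orthogonal to $\col(Z_0)$. Collect them in $O$. On $\cE$, $\|O^\T X\|_F^2\le4(n+p)(M-K)$. Under $\PP_Z$, this quantity stochastically dominates $\tau\chi^2_{p(M-K)}$. Now use $\PP(\chi_d^2\le ud)\le(eu)^{d/2}$.

(iv) Let $v$ range over the vectors $e_i$ and $e_i-e_j$ with $i\ne j$. The numbers $v^\T\Sigma v$ are positive integers that determine $\Sigma$, and $v^\T\Sigma_0v\le K+2$. Add to $\cE$ the requirement that $\big|\|X^\T v\|^2/p-v^\T\Sigma_0v\big|<1/2$ for all these $v$. Under $\PP_{Z_0}$ it fails with probability at most $2n^2e^{-cp/K^2}$. If $\Sigma\ne\Sigma_0$, pick $v$ with $v^\T\Sigma v\ne v^\T\Sigma_0v$. Under $\PP_Z$, the requirement for this $v$ forces a $\chi_p^2/p$ variable to differ from $1$ by at least $1/(2K+6)$. This has probability at most $2e^{-cp/K^2}$.
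\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:denom}]
(i) The mutation probability on a leaf edge is $u=1-(1-q)^{1-\eta}$. For $u\le1/2$, the two upper edges have no mutation with probability at least $c$, and $dq/q\ge c\,du/u$. So
\begin{equation}\label{eq:lambda}
\lambda(z)\ge c\int_0^{1/2}u^{|z|}(1-u)^{n-|z|}\frac{du}u.
\end{equation}
The interval $[1/2-1/n,1/2]$ gives $\lambda(z)\ge c2^{-n}/n$. Apply (\ref{eq:pmf}) to the nonzero columns of $Z_0$.

(ii) For $q\in[1/(2n),1/n]$, a given upper edge carries a mutation with probability at least $\eta q$. Any given set of edges carries none with probability at least $(1-q)^n\ge1/4$. Hence $\lambda(z)\ge c(\eta/2n)^N$ for every nonempty union of subgroups. Apply (\ref{eq:pmf}).

(iii) Let $Z^*$ consist of $r=\lceil\sqrt{pK/(m\log N)}\rceil$ copies of each subgroup indicator. Since $x\le1$, we have $r\le K<N$, and so $1+rm\le n$. The interval $[1/(2N),1/N]$ in (\ref{eq:lambda}) shows that each indicator has $\lambda\ge c(8N)^{-m}$. As $\log n\le m\log N$, we get $\Pi(Z^*)\ge\exp(-Crn\log N)$.

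Let $H$ project onto the vectors that are constant on subgroups. Then $\Sigma^*=I+rmH$ and $\Sigma_0^{-1}\succeq I-H$, so $(\Sigma^*)^{-1}-\Sigma_0^{-1}\preceq I/(rm)$. Also $\det\Sigma^*\le n^N$ and $\det\Sigma_0\ge1$. By Chebyshev's inequality, $\|X\|_F^2\le2npK$ with probability tending to one. On this event,
\[
-\log D\le-\log\Pi(Z^*)-\log\frac{d\PP_{Z^*}}{d\PP_{Z_0}}(X)\le Crn\log N+\frac{pN}2\log n+\frac{pNK}r.
\]
The right side is at most $xN\ell+Cn\log N+CN\sqrt{pKm\log N}$. Substituting $p=xp^*$ gives the claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:mass}}

We first reduce to product measures. For $\pi\in[0,1]^2$, let $Q_\pi$ be the law of a binary vector with independent entries, of mean $\pi_1$ on its first half and $\pi_2$ on its second half. The value $\lambda(z)$ depends only on the numbers $(s_1,s_2)$ of ones in $S_1$ and $S_2$. For $\pi=(2s_1/n,2s_2/n)$, the law $Q_\pi$ gives this class of vectors mass at least $(n/2+1)^{-2}$. Hence $\lambda$ is bounded above by a nonnegative combination of the $Q_\pi$ with total weight $\Lambda(n/2+1)^4\le n^5$.

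A geometric variable $k$ with mean $\Lambda$ satisfies $\EE\binom kj=\Lambda^j$. So for every $F\ge0$,
\begin{equation}\label{eq:product}
\EE_{Z\sim\Pi}\sum_{l_1<\dots<l_j}F(z_{l_1},\dots,z_{l_j})=\int F\,d\lambda^{\otimes j}\le n^{5j}\sup\EE F(Y).
\end{equation}
The supremum is over $n\times j$ matrices $Y$ with independent columns, each with its own law $Q_\pi$. Zero columns are allowed, so $j<M$ can be padded to $M$. Thus the prior probability that at most $M$ columns of $Z$ span a space with a given property is at most $n^{6M}$ times the largest probability that $\col(Y)$ has it, where $Y$ is $n\times M$.

Fix the law of such a $Y$. Split the individuals into $m$ \emph{transversals} $T_1,\dots,T_m$, each containing one member of every subgroup. The restriction of $Z_0$ to any transversal is $W$. The restrictions of $Y$ are independent and identically distributed.

\medskip\noindent\emph{Part (i).} For $y\in\{0,1\}^N$, put $\bar Q(y)=\max_\pi Q_\pi(y)$. There are $(N/2+1)^2$ classes of vectors, and $\bar Q$ sums to at most one on each. So $\sum_y\bar Q(y)\le N^2$. Also $\bar Q(e_g)\ge N^{-2}$. With $t=2\sqrt{nK/\Delta}$, define
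\[
\Psi_j=\sum_{y_1,\dots,y_j}\bar Q(y_1)\cdots\bar Q(y_j)\exp\big\{-t\dist^2\big(W,\operatorname{span}(y_1,\dots,y_j)\big)\big\}.
\]
Lemma \ref{lem:cube} and the density bound for $W$ give $\EE\Psi_j\le N^{2j+2K}2^{(j-N)K}e^{4NK/t}$. By Markov's inequality, outside a set of probability at most $\sum_{j\ge1}N^{-j}$,
\[
\Psi_j\le N^{3j+2K}2^{(j-N)K}e^{4NK/t}\quad\text{for all }j\ge1.
\]

Fix such a $W$ and a set $\cI$ of $b$ individuals. Let $V$ be spanned by the columns of $Y$ and by $\{e_i:i\in\cI\}$. Let $V_h$ be its restriction to $T_h$, and put $b_h=|\cI\cap T_h|$. Then $\dist^2(Z_0,V)\ge\sum_h\dist^2(W,V_h)$, and the summands are independent. Keeping only the terms of $\Psi_{M+b_h}$ whose last $b_h$ vectors are the relevant coordinate vectors gives
\[
\EE e^{-t\dist^2(W,V_h)}\le N^{2b_h}\Psi_{M+b_h}.
\]
Consequently
\[
\PP\big(\dist^2(Z_0,V)\le\Delta\big)\le N^{3mM+2mK+5b}\,2^{(mM+b-n)K}\,e^{t\Delta+4nK/t}.
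\]
Sum over $\cI$ and multiply by $n^{6M}\le N^{6mM}$. This proves (i).

\medskip\noindent\emph{Part (ii).} Let $a=\lfloor\Delta/\delta^2\rfloor\le25K^2\Delta$. If $a\ge m$, the claimed bound exceeds one, so assume $a<m$. Suppose $\|Z_0-YB\|_F^2\le\Delta$. Then the rounding map of $B$ sends the rows of $Y$ to those of $Z_0$ with at most $a$ exceptions. In particular, it is correct on all rows of some $m-a$ transversals.

For a fixed rounding map, Lemma \ref{lem:local} bounds the probability of being correct on one transversal by $2^{-NK}e^{2C_L\mathbb{I}\{M>K\}}$. A union bound over rounding maps and sets of transversals gives
\[
\Pi\big(\cA(M,\Delta,0)\big)\le n^{6M}e^{CKM^2}m^a\,2^{-(m-a)NK}\,e^{2C_Lm\mathbb{I}\{M>K\}}.
\]
This implies (ii). \qed

\subsection{Proofs of Theorems \ref{thm:threshold}--\ref{thm:inflation} and Corollary \ref{cor:constant}}

Theorem \ref{thm:tree} follows from (\ref{eq:general}), Lemma \ref{lem:test}(iv) and Lemma \ref{lem:denom}(ii), since $n^{CNK}e^{-cp/K^2}\to0$. From now on $\Pi$ is the two-group prior.

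\medskip\noindent\emph{Matrices that fit the data.} Put $R=101K(n/p+\log n)$ and
\[
\cF=\big\{Z:\tr(Z_0^\T\Sigma^{-1}Z_0)\le169\rho K,\ \rank(Z)\le R\big\}.
\]
Outside $\cF$, Lemma \ref{lem:test}(i) and (ii) give $\PP_Z(\cE)\le e^{-4nK}$. By (\ref{eq:general}) and Lemma \ref{lem:denom}(i), the posterior concentrates on $\cF$ for every $Z_0$ when $p\ge C(K+\log n)$. If $p\le n/\log n$, then $R\le202nK/p$. This proves Theorem \ref{thm:inflation}(a).

For $Z\in\cF$, the matrices $\Gamma=\Sigma^{-1}Z_0$ and $B=Z^\T\Gamma$ satisfy
\begin{equation}\label{eq:ridge}
Z_0=ZB+\Gamma,\qquad\|B\|_F^2+\|\Gamma\|_F^2=\tr(Z_0^\T\Sigma^{-1}Z_0)\le169\rho K.
\end{equation}
The columns of $Z$ with fewer than $s$ ones are spanned by at most $R$ of them, so together they involve at most $sR$ individuals. When $sR\le n$, it follows that
\begin{equation}\label{eq:truncated}
\cF\cap\{\hat K_s\le M\}\subset\cA\big(M,169\rho K,\lfloor sR\rfloor\big).
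\end{equation}
For $\Delta=169\rho K$ we have $\sqrt{nK\Delta}=o(nK)$, because $p\to\infty$.

\begin{proof}[Proof of Theorem \ref{thm:inflation}(b)]
Fix a small constant $x_0$. Choose the power of two $N$ for which $x=pN\log_2n/(2nK)$ lies in $(x_0/2,x_0]$. If $c_1$ is small in terms of $x_0$, then $K<N\le n$. Take the subgroup design with typical $W$. For small $x_0$ and large $C_1$, Lemma \ref{lem:denom}(iii) gives $D\ge e^{-N\ell/8}$ with probability tending to one. We have $sR\le202c_1n$. By (\ref{eq:truncated}) and Theorem \ref{thm:mass}(i),
\[
\Pi\big(\cF\cap\{\hat K_s\le N/2\}\big)\le\exp\big\{-(1/2-202c_1)N\ell+Cn\log n+o(nK)\big\}\le e^{-N\ell/4}
\]
for small $c_1$ and large $C_1$. By (\ref{eq:general}), the posterior concentrates on $\{\hat K_s>N/2\}$. Finally, $N\ge x_0nK/(p\log_2n)$.
\end{proof}

\noindent\emph{Slicing by the number of large eigenvalues.} Assume (\ref{eq:regime}), and assume that $x$ is bounded away from zero. Then $K\to\infty$, and $N,K,\rho,R$ are all $n^{o(1)}$. Fix $\gamma\in(0,1/4)$, and put $\tau=n^{1-2\gamma}$ and $\Delta=n^{1-\gamma}$. Let $\cF_K$ consist of the $Z\in\cF$ for which $ZZ^\T$ has at most $K$ eigenvalues above $\tau$. For $K<M\le n$, let $\cF_M$ consist of those with exactly $M$.

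For $Z\in\cF_M$, (\ref{eq:subset}) gives at most $M$ columns whose span $V$ has $\dist(Z,V)\le(R+1)\sqrt\tau$. By (\ref{eq:ridge}), for large $n$,
\[
\dist(Z_0,V)\le13\sqrt{\rho K}\,\big(1+(R+1)\sqrt\tau\big)\le\sqrt\Delta.
\]
Thus $\cF_M\subset\cA(M,\Delta,0)$. Note that $\sqrt{nK\Delta}=o(m)$ and $m\log N=o(\ell)$. Theorem \ref{thm:mass}(i), Lemma \ref{lem:test}(iii) and (\ref{eq:units}) now give, uniformly in $M\ge K$,
\begin{equation}\label{eq:balance}
\Pi(\cF_M)\le e^{-(N-M)\ell+o(M\ell)},\qquad\sup_{Z\in\cF_M}\PP_Z(\cE)\le e^{-(1-3\gamma)x(M-K)\ell}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:threshold}(a)]
Choose $\gamma$ with $(1-3\gamma)(1+\epsilon)\ge1+\epsilon/2$, and let $L=5/\epsilon$. Apply (\ref{eq:general}) with $U=\cF\cap\{ZZ^\T\ne Z_0Z_0^\T\}$ and $d=e^{-N\ell}n^{-CK}$. We bound the contribution of each $\cF_M$ to the last term.

For $M=K$, Theorem \ref{thm:mass}(ii) and Lemma \ref{lem:test}(iv) give $\exp(n^{1-\gamma+o(1)}-cp/K^2)$. Here $p/K^2\ge n^{1-o(1)}$.

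For $K<M\le LK$, Theorem \ref{thm:mass}(ii) and the second bound in (\ref{eq:balance}) give
\[
\exp\big(C_Lm+n^{1-\gamma+o(1)}-\ell\big)\le e^{-\ell/2}.
\]

For $M>LK$, the two bounds in (\ref{eq:balance}) give
\[
\exp\big\{(1+o(1))M\ell-(1+\epsilon/2)(1-\epsilon/5)M\ell\big\}\le e^{-\epsilon M\ell/6}.
\]
There are at most $n$ values of $M$, and $\ell\ge n^{1-o(1)}$. So the total tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold}(b)]
We first show that, for each fixed $\zeta\in(0,1)$ and any sets $U\subset\cF$,
\begin{equation}\label{eq:unreachable}
\Pi(U)\le e^{-\zeta N\ell}\quad\text{implies}\quad\EE_{Z_0}\Pi(U\mid X)\to0.
\end{equation}
By Lemma \ref{lem:denom}(iii) and (\ref{eq:regime}), we may take $d=e^{-(x+o(1))N\ell}$ in (\ref{eq:general}). This suffices along those $n$ for which $x\le\zeta/2$. Along the others, use (\ref{eq:balance}) with $\gamma=\epsilon\zeta/6$. Put $v=\max(1-M/N,0)$. The logarithm of the contribution of $U\cap\cF_M$, divided by $N\ell$, is at most
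\[
x-(1-3\gamma)x(1-v)-\max(\zeta,v)+o(1)\le xv+3\gamma-\max(\zeta,v)+o(1).
\]
Since $x\le1-\epsilon$, this is at most $-\epsilon\zeta/2+o(1)$. Summing over $M$ proves (\ref{eq:unreachable}).

\emph{Number of factors.} Here $R\le202nK/p$, so $sR=o(n)$. By (\ref{eq:truncated}) and Theorem \ref{thm:mass}(i), the set $\cF\cap\{\hat K_s\le(1-\epsilon)N\}$ has prior mass at most $e^{-(\epsilon-o(1))N\ell}$. Apply (\ref{eq:unreachable}).

\emph{Frobenius error.} Let $U=\cF\cap\{\|ZZ^\T-Z_0Z_0^\T\|_F^2\le(1-\epsilon)n^2K/16\}$. Subtract $1/2$ from every entry of $Z_0$, and let $H$ project onto the column space of the result. This space has dimension at most $K$. Its vectors are constant on subgroups and sum to zero on each of $S_1$ and $S_2$. In particular, $\|HZ_0\|_F^2=nK/4$. For $Z\in U$,
\[
\|HZ\|_F^2\ge nK/4-\sqrt K\,\|ZZ^\T-Z_0Z_0^\T\|_F\ge\epsilon nK/8.
\]
The total number of ones in $Z\in U$ is $\tr(ZZ^\T)\le\sqrt R\,\|ZZ^\T\|_F\le2nK\sqrt R$. Write this bound as $J\sqrt n$. Since $p\ge N^3\log^2n$ and $K=o(N)$,
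\[
J\le CnK\sqrt{K/p}=o(mK/\log n).
\]
Every binary vector satisfies $\|Hz\|^2\le|z|^2/m$. So the columns with $|z|\le\sqrt n$ contribute at most $Jn/m=o(nK)$ to $\|HZ\|_F^2$. The other columns number at most $J$ and contribute at least $\epsilon nK/9$.

Under any $Q_\pi$ we have $H\EE z=0$. With an independent $\xi\sim N(0,I)$, Hoeffding's lemma gives
\[
\EE e^{\|Hz\|^2}=\EE e^{\sqrt2\langle H\xi,\,z-\EE z\rangle}\le\EE e^{\|H\xi\|^2/4}\le2^{K/2}.
\]
By (\ref{eq:product}) and Markov's inequality,
\[
\Pi(U)\le e^{-\epsilon nK/9}\sum_{j\le J}(n^52^{K/2})^j\le e^{-(\epsilon/9-o(1))nK}.
\]
Apply (\ref{eq:unreachable}) once more.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:constant}]
Note that $xK^\dagger=N$. If $M(Z)>K^\dagger/(1-4\gamma)$, Lemma \ref{lem:test}(iii) gives
\[
\PP_Z(\cE)\le\exp\left\{-\left(\frac{1-3\gamma}{1-4\gamma}-o(1)\right)N\ell\right\}
\]
for every $Z_0$. The upper bound follows from (\ref{eq:general}) and Lemma \ref{lem:denom}(i). For the lower bound, (\ref{eq:balance}) and (\ref{eq:unreachable}) exclude the union of the $\cF_M$ with $M\le(1-\epsilon)N$. Finally, $(1-\epsilon)N\ge(1-2\epsilon)K^\dagger$ for large $n$.
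\end{proof}

\section{Proofs of Technical Lemmas}\label{app:tech}

\begin{proof}[Proof of Lemma \ref{lem:cube}]
Let $V_1=V^\perp$, of dimension $d\ge N-j$. Suppose $V_l$ has dimension $d-l+1$. Since $\sum_i\|H_{V_l}e_i\|^2=d-l+1$, there is an index $i_l$ with $\sigma_l^2:=\|H_{V_l}e_{i_l}\|^2\ge(d-l+1)/N$. Put $u_l=H_{V_l}e_{i_l}/\sigma_l$ and
\[
V_{l+1}=V_l\cap u_l^\perp=V_l\cap e_{i_l}^\perp.
\]
Then $u_1,\dots,u_d$ is an orthonormal basis of $V^\perp$. The vector $u_l$ vanishes at $i_1,\dots,i_{l-1}$ and equals $\sigma_l$ at $i_l$.

We have $\dist^2(w,V)=\sum_l\langle u_l,w\rangle^2$. Average successively over the coordinates $i_1,i_2,\dots,i_d$ of $w$. At step $l$, the only remaining term that depends on coordinate $i_l$ is the $l$th. The two possible values of $\langle u_l,w\rangle$ differ by $\sigma_l$, so one of them has absolute value at least $\sigma_l/2$. Therefore
\[
\EE e^{-t\dist^2(w,V)}\le\prod_{l=1}^d\frac{1+e^{-t\sigma_l^2/4}}2\le2^{-d}\exp\Big(\sum_{l\ge1}e^{-tl/(4N)}\Big)\le2^{-d}e^{4N/t}.\qedhere
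\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:local}]
By symmetry, consider $g\le N/2$. We need only treat those $\nu$ for which
\begin{equation}\label{eq:beats}
\prod_{g\le N/2}2^K\nu(w_g)\ge1.
\end{equation}

\emph{Step 1: $f(y)$ is nearly uniform.} Round each mean $\EE y_j$ towards $1/2$ to a multiple of $1/(NM)$. The original law of $y$ is at most $(1+2/(NM))^M\le e^{2/N}$ times the rounded law. Let $\nu'$ be the version of $\nu$ under the rounded law. Then (\ref{eq:beats}) implies $\prod_g2^K\nu'(w_g)\ge e^{-1}$. There are at most $e^{C_LK^3}$ possible $\nu'$, because $M\le LK$ and $\log N\le K$.

Let $a(\nu')=\sum_{w\in\{0,1\}^K}(2^{-K}\nu'(w))^{1/2}$. For fixed $\nu'$, Markov's inequality for the square root of the product gives
\[
\PP_W\Big(\prod_{g\le N/2}2^K\nu'(w_g)\ge e^{-1}\Big)\le N^{2K}e^{1/2}a(\nu')^{N/2}.
\]
By a union bound, for typical $W$, (\ref{eq:beats}) implies $a(\nu')\ge1-C_LK^3/N$.

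Under the rounded law, the Cauchy--Schwarz inequality bounds the probability that $f(y)$ contains a $*$ by $1-a(\nu')^2$. It also bounds the total variation distance of $f(y)$ from the uniform law on $\{0,1\}^K$ by $(1-a(\nu')^2)^{1/2}$. The original and rounded laws are within total variation $2/N$. So under the original law, with $\kappa=C_LK^3/N$,
\begin{equation}\label{eq:uniform}
\PP\big(f(y)\text{ contains a }*\big)\le\kappa,\qquad\mathrm{TV}\big(f(y),\text{uniform}\big)\le\sqrt\kappa.
\end{equation}
Note that $\kappa=O(K^{-8})$ and $K\to\infty$.

\emph{Step 2: each $f_k$ nearly copies one coordinate of $y$.} By (\ref{eq:uniform}), two independent copies of $y$ give different values of $f_k$ with probability at least $0.4$. Pass from one copy to the other one coordinate at a time. For some $j=j(k)$, resampling $y_j$ changes $f_k$ with probability at least $0.4/M$. Hence each value of $y_j$ has probability at least $0.2/M$. Since $2\kappa<0.4/M$, some such change is between $0$ and $1$. Thus $|B_{jk}|\ge1-2\delta>2\delta$.

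Condition on the coordinates other than $y_j$. With probability at least $1-5M\kappa$, neither value of $y_j$ gives $f_k=*$. In that case the two values of $(yB)_k$ round to different numbers, and the larger one rounds to $1$. Define $\tilde y_k=y_j$ if $B_{jk}>0$ and $\tilde y_k=1-y_j$ otherwise. We have shown that
\begin{equation}\label{eq:copy}
\PP\big(f(y)\ne\tilde y\big)\le5KM\kappa.
\end{equation}
By (\ref{eq:uniform}) and (\ref{eq:copy}), the law $\nu_0$ of $\tilde y$ is within total variation $o(1/K)$ of uniform. So the indices $j(k)$ are distinct, and $\nu_0$ is a product law. Its log-odds $\theta_1,\dots,\theta_K$ satisfy $\Theta:=\sum_k|\theta_k|=o(1)$. Any two values of $\nu_0$ have ratio at most $e^\Theta$.

\emph{Step 3: a pointwise bound on $\nu$.} Let $\xi$ consist of the other $M-K$ coordinates of $y$. It is independent of $\tilde y$. Write
\[
yB=\tilde y+\tilde y\Phi+h(\xi),
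\]
where $\Phi$ is a fixed $K\times K$ matrix. Call $\xi$ good if $\PP(f(y)\ne\tilde y\mid\xi)\le1/4$. By (\ref{eq:copy}), the probability $\beta$ that $\xi$ is not good is at most $20KM\kappa\le C_LK^5/N=o(1)$. If $M=K$, then $\xi$ is empty and $\beta=0$.

For good $\xi$, the bound $\|\tilde y\Phi+h(\xi)\|_\infty\le\delta$ holds at more than half of the points $\tilde y\in\{0,1\}^K$. These points include both ends of some edge in each direction, so $\|\Phi\|_\infty\le2\delta$. This has two consequences.

First, for good $\xi$ and every $\tilde y$, we have $\|\tilde y\Phi+h(\xi)\|_\infty\le\delta+2K\delta\le3/5$. So for binary $w$, the equality $f(y)=w$ forces $\tilde y=w$. Second, for any $\xi$, distinct values of $\tilde y$ give values of $yB$ at distance at least $1-2K\delta>2\delta$ in the maximum norm. So at most one of them has $f(y)=w$. Together these give
\[
\nu(w)\le(1-\beta+\beta e^\Theta)\nu_0(w)\le e^{2\beta\Theta}\nu_0(w)\quad\text{for all }w\in\{0,1\}^K.
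\]

Each column of $W$ has exactly $N/4$ ones among its first $N/2$ entries. Hence
\[
\prod_{g\le N/2}2^K\nu_0(w_g)=\prod_k\cosh(\theta_k/2)^{-N/2}.
\]
Since $\log\cosh(\theta/2)\ge\theta^2/10$ for $|\theta|\le1$,
\[
\log\prod_{g\le N/2}2^K\nu(w_g)\le\frac N2\sum_k\Big(2\beta|\theta_k|-\frac{\theta_k^2}{10}\Big)\le5NK\beta^2.
\]
The right side is zero if $M=K$. Otherwise it is at most $C_LK^{11}/N\le C_L$.
\end{proof}

\end{document}
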